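# Evolution of graduated exclusion in the public goods game when all switching rules compete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In models of switching between punishment and exclusion, the switching rule is fixed in advance. We let selection choose it. Cooperators and defectors compete with all $3^{N-1}$ rules by which a player who pays a monitoring cost can tolerate, punish or exclude, depending on the number of defectors in a group of size $N\ge4$. We assume that a lone excluder can invade defectors. With peer sanctions, an open set of initial states leads to oscillations that come arbitrarily close to full defection, and in large groups no equilibrium is stable. Sufficiently cheap pool exclusion produces the same oscillations. If pool exclusion costs more than a player recovers by excluding a single defector, however, cooperation persists from every interior initial state. Under one further inequality, which holds in all large groups, equilibrium behavior is unique and graduated: a few defectors are tolerated, and the readiness to exclude rises with their number. For generic parameters this behavior attracts an open set of initial states.

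**Communities that manage a common resource often respond mildly to small violations and firmly to large ones. Can such a schedule arise when nobody designs it? We show that it can, if exclusion has a fixed price that is too high to be worth paying for one free-rider and low enough to be worth paying for many. Free-riders then never disappear, and their presence keeps monitoring profitable. Making exclusion more expensive can therefore protect cooperation from collapse.**

## I. Introduction

Sanctions support cooperation only if sanctioning itself survives selection. For costly punishment this has been achieved through voluntary participation, second-order sanctions or coordination among punishers [1–3]. Sasaki and Uchida [4] showed that exclusion can do without these devices, because an excluder recovers part of what defectors would have taken. They also observed that their cooperative state loses stability when monitoring is costly.

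Liu, Wang, Chen and Perc [5] included a monitoring cost and introduced a strategy that punishes below a threshold number of defectors and excludes otherwise. In numerical examples with groups of five, intermediate thresholds gave stable coexistence for both peer and pool sanctions. For unconditional peer exclusion they found an attracting heteroclinic cycle (see also [6]).

In that model only one threshold is present at a time, and this matters. In the examples of Ref. [5], exclusion costs the same as punishment and also brings a direct gain, so a mutant with a lower threshold does better than the resident. One must therefore ask which switching rules evolve, and whether those rules sustain cooperation. Competition between tolerance thresholds has been simulated for players who leave the game instead of sanctioning [7]. Graduated sanctions, one of Ostrom's design principles [8], have been studied as instruments of an institution [9,10].

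Here we admit every rule that depends on the number of defectors and analyze the replicator dynamics of the resulting $3^{N-1}+2$ strategies. We prove that the agreement between peer and pool sanctions found in Ref. [5] breaks down. Peer exclusion admits collapse, whereas pool exclusion in an explicit range of costs selects tolerance and makes cooperation persist.

The decision to exclude is a volunteer's dilemma [11], a view of sanctioning proposed in Ref. [12]. Our proofs also use average Lyapunov functions [13], Bernstein polynomials [14] and the invariance of product distributions under additive selection [15].

## II. Model and Method

### A. Public goods game

Groups of $N\ge4$ players are drawn from an infinite well-mixed population. Each contributor pays $c>0$. The total is multiplied by $r$, where $1<r<N$, and is shared among those who are not excluded. Put
$$n=N-1,\qquad b=rc/N,\qquad R=(r-1)c .$$
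In a group with $d$ defectors and no exclusion, a contributor earns $R-bd$ and a defector earns $b(N-d)$. If at least one player excludes, they earn $R$ and $0$.

### B. Switching rules

Besides cooperators ($C$) and defectors ($D$) there are monitors. A monitor contributes, pays $\tau>0$ to learn $d$, and follows a rule
$$\rho:\{1,\dots,n\}\to\{\text{tolerate},\text{punish},\text{exclude}\}.$$
Tolerating is free. Punishing costs $\gamma_d>0$ and imposes a fine $B\ge0$ on each defector. Excluding costs
$$\delta_d=\delta d/n\quad\text{(peer)},\qquad\qquad \delta_d=\delta\quad\text{(pool)}.$$
In both cases $\delta>0$ is the cost of excluding all co-players. We assume throughout that
$$\tau+\delta<R. \tag{1}$$
Under the reverse strict inequality, full defection is a strict Nash equilibrium.

The threshold strategies of Ref. [5] are among our rules, up to two conventions. We count a focal defector in $d$, so that all members of a group face the same event, and we charge no sanctioning cost in groups without defectors.

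### C. Replicator dynamics

Let $y$ be the frequency of defectors, $a$ the share of monitors among contributors, and $z=a(1-y)$ the frequency of monitors. Let $\pi$ be the distribution of rules among monitors. Denote by $h_d$ and $q_d$ the shares of monitors who exclude and punish at $d$. Write
$$s=1-a,\qquad s_d=1-ah_d,\qquad w_d=\binom nd y^d(1-y)^{n-d}.$$
The expected payoffs are
$$P_C=R-\sum_{d=1}^n w_d\,bd\,s_d^{\,n-d},\qquad P_D=\sum_{d=1}^n w_{d-1}(N-d)\big(bs_d^{\,N-d}-Baq_d\big),$$
$$P_\rho=P_C-\tau+\sum_{\rho(d)=\text{exclude}}g_d-\sum_{\rho(d)=\text{punish}}w_d\gamma_d,\qquad g_d=w_d\big(bd\,s_d^{\,n-d}-\delta_d\big).$$
The replicator equations take the form
$$\dot y=y(1-y)\Psi,\qquad \dot a=a(1-a)\Gamma,\qquad \dot\pi_\rho=\pi_\rho(P_\rho-P_C-\Gamma),$$
where $\Gamma=\sum_\rho\pi_\rho P_\rho-P_C$ and $\Psi=P_D-P_C-a\Gamma$.

A state is *interior* if all strategies are present. An orbit *collapses* if $\liminf y=0$ and $\limsup y=1$. Different mixtures of rules can produce the same behavior, so equilibria need not be isolated. We call a Nash equilibrium *stable* if it is Lyapunov stable and every nearby orbit converges exponentially to a Nash equilibrium. Statements about *large groups* keep $r,c,\tau,\delta$ fixed and take $N$ sufficiently large.

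The theorems and their proofs are given in Appendices A–D.

## III. Results

### A. Evolutionary dynamics with peer-based rules

For both cost structures, all rules that punish die out along every interior orbit (Lemma 1). Selection thus decides between tolerating and excluding.

With peer costs, the tolerance that evolves cannot be relied on to protect cooperation. **For all parameters satisfying (1), an open set of interior initial states collapses** (Theorem 1). Monitors nearly eliminate defectors, cooperators replace the idle monitors, and defectors return. In large groups every equilibrium is unstable, and almost no orbit converges (Theorem 5).

### B. Evolutionary dynamics with pool-based rules

Pool exclusion also collapses on an open set if it is cheap enough that
$$(b-\delta)(R-\tau-\delta)>(c-b)\,\delta. \tag{2}$$
The outcome changes when
$$\delta>b. \tag{3}$$
A single defector is now not worth excluding. **Under (1) and (3), the frequency of monitors eventually stays above a positive constant that is the same for all interior initial states** (Theorem 2). No interior orbit collapses.

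To describe the equilibria, assume also that
$$(nb-\delta)\Big(\frac{\tau+\delta}{R}\Big)^{n}<\tau. \tag{4}$$
This ensures that, at equilibrium, monitoring cannot be paid for solely by groups in which the monitor is the only contributor. Both (3) and (4) hold in large groups. Define
$$\sigma_d=\min\Big\{1,\frac{\delta_d}{bd}\Big\}^{1/(n-d)}\quad(d<n),\qquad \sigma_n=0 .$$
Then all Nash equilibria have the same $y,a\in(0,1)$ and the same exclusion schedule (Theorem 3),
$$h_d=\min\Big\{1,\frac{1-\sigma_d}{a}\Big\}. \tag{5}$$
This schedule is zero for $d\le\delta/b$ and then increases strictly until it reaches one.

Two equilibria realizing (5) are of particular interest. In the *independent equilibrium*, a monitor's responses to different $d$ are statistically independent. In the *threshold equilibrium*, a share $h_t-h_{t-1}$ of the monitors tolerates for $d<t$ and excludes for $d\ge t$. For generic parameters satisfying (1), (3) and (4), the first is stable at every group size (Theorem 4). In large groups the second is stable as well (Theorem 5).

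As $N\to\infty$ and $d/N\to\xi\in(0,1)$, the equilibrium has the explicit limit
$$y\to y_\infty=\frac{\tau+\delta}{R},\qquad Nz\to\ln\frac r{r-1},\qquad h_d\to\min\Big\{1,\frac{(1-y_\infty)\ln_+(rc\xi/\delta)}{(1-\xi)\ln\frac r{r-1}}\Big\}, \tag{6}$$
where $\ln_+=\max(\ln,0)$. A bounded expected number of monitors per group thus sustains a positive level of cooperation in arbitrarily large groups.

As an example, take the values $N=5$, $r=3$, $c=1$ and $\tau=0.1$ of Ref. [5]. The peer cost used there corresponds to $\delta=1.6$, and the pool cost is $\delta=0.4$. Theorem 1 gives collapse in both cases. Raising the pool cost to any value in $(0.6,1.9)$ makes cooperation persist from every interior state.

## IV. Discussion

The persistence of cooperation depends on how the cost of exclusion grows with the number of defectors. Excluding a full group must be profitable, so that monitors can invade. If excluding one defector is unprofitable, monitors cannot drive defectors so low that monitoring dies out. A fixed cost can meet both requirements, whereas a cost proportional to $d$ cannot.

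Graduation comes from the volunteer's dilemma. The more defectors there are, the more there is to recover and the fewer other contributors can recover it, so a larger share of monitors acts. Here "graduated" refers to the number of violators in a group, not to the record of an individual offender.

Our results have several limits. Persistence is global, but convergence is proved only locally, and collapse only on an open set. We do not classify pool costs that satisfy neither (2) nor (3). The bound on average defection in Theorem 2 also holds on collapsing orbits, so what pool exclusion adds is protection against near-extinction of contributors. Finally, the model has no mutation or errors, and fines disappear because monitors are free to tolerate.

## Appendix A

### A.1 Elimination of rules

In all proofs we measure payoffs in units of $nb$, which only rescales time. Then $b=1/n$, $c-b=1-R$ and $\tau+\delta<R<1$. For $1\le d\le n$ put
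$$p_d=\binom{n-1}{d-1}y^{d-1}(1-y)^{n-d},\qquad \langle x_d\rangle=\sum_d p_dx_d,\qquad e_d=\frac{\delta_d}{bd}.$$
Thus $e_d=\delta$ for peer costs and $e_d=n\delta/d$ for pool costs.

Since $bd\,w_d=yp_d$ and $b(N-d)w_{d-1}=(1-y)p_d$, we have $g_d=yp_d(s_d^{\,n-d}-e_d)$. If nobody punishes,
$$\Psi=\big\langle s_d^{\,N-d}+ye_d(1-s_d)\big\rangle+\tau a-R. \tag{A.1}$$
Set $\kappa_0=1-R>0$ and $\kappa_1=R-\tau-\delta>0$. With or without punishers,
$$\begin{aligned}&\Psi=\kappa_0\ \text{ if } a=0,\qquad \Gamma=-\tau\ \text{ if } y=0,\\ &\Gamma=\kappa_0+\kappa_1\ \text{ and }\ \Psi=\kappa_0-a(\kappa_0+\kappa_1)\ \text{ if } y=h_n=1.\end{aligned} \tag{A.2}$$
The rule $E$ that always excludes earns at least $R-\tau-\delta$, and the mean payoff $\bar P$ is at most $(1-y)R$. Hence
$$P_E-\bar P\ge Ry-\tau-\delta. \tag{A.3}$$
For a fixed sequence $x_d$, differentiation gives
$$(1-y)\,\partial_y\langle x_d\rangle=\langle(n-d)(x_{d+1}-x_d)\rangle. \tag{A.4}$$
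The same identity holds for the weights $w_0,\dots,w_n$. Note also that $\Psi$ and $\Gamma$ are bounded and are the time derivatives of $\operatorname{logit}y$ and $\operatorname{logit}a$.

**Lemma 1.** *Along every interior orbit, $y$ converges neither to $0$ nor to $1$. Moreover $q_d\to0$ for all $d$, $h_n\to1$, and $h_d\to0$ whenever $\delta_d>bd$.*

*Proof.* Compare rules that differ only at $d$. Punishing earns $w_d\gamma_d$ less than tolerating. Excluding earns $g_d\le w_d(bd-\delta_d)$ more than tolerating, and $g_n=w_n(1-\delta)$. The stated limits therefore hold for every $d$ with $\int_0^\infty w_d\,dt=\infty$.

If $y\to0$, then (A.2) gives $a\to0$ and $\Psi\to\kappa_0>0$, a contradiction. If $y\to1$, then $h_n\to1$, so $a\to1$ and $\Psi\to-\kappa_1<0$, again a contradiction. Thus $y$ returns to a compact subinterval of $(0,1)$ at arbitrarily late times. Since $\dot y$ is bounded, all the integrals diverge. ∎

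### A.2 Equilibria

Nash equilibria exist because the payoffs are continuous. Put
$$f_d=(s^{n-d}-e_d)_+,\qquad \bar e_d=\min(1,e_d).$$
The sequence $f_d$ is nondecreasing, and $f_n=1-\delta>0$. Let $m$ be the number of indices with $f_d=0$.

**Lemma 2.** *At every Nash equilibrium, $0<y\le(\tau+\delta)/R$, $a>0$, nobody punishes, and $s_d=\max(s,\sigma_d)$. Moreover $y\langle f_d\rangle\ge\tau$, with equality if $a<1$, and*
$$0=\Psi=s\langle f_d\rangle+Z+\tau a-R,\qquad Z=\big\langle\bar e_ds_d+ye_d(1-s_d)\big\rangle. \tag{A.5}$$

*Proof.* The upper bound on $y$ follows from (A.3). If $a=0$, defectors outperform the cooperators present, so $a>0$. If $y=0$, cooperators outperform the monitors, so $y>0$. Hence $\Psi=0$ and $\Gamma\ge0$, with $\Gamma=0$ if $a<1$.

An optimal rule never punishes, excludes where $g_d>0$, and tolerates where $g_d<0$. So $g_d>0$ implies $s_d=s\ge\sigma_d$, and $g_d<0$ implies $s_d=1=\sigma_d$. Finally, $g_d=0$ implies $s_d=\sigma_d\ge s$. In all three cases $h_dg_d=yp_df_d$ and $s_d^{\,N-d}=sf_d+\bar e_ds_d$. Substituting into $\Gamma$ and (A.1) finishes the proof. ∎

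### A.3 The characteristic equation

Fix a Nash equilibrium with $a<1$. Let $M=\{d:g_d=0\}\subseteq\{1,\dots,m\}$. Let $S$ be the covariance matrix, under $\pi$, of the indicators of exclusion at $d\in M$. Derivatives in $y$ are taken with $s$ and all $s_d$ fixed. Define
$$u=y(1-y),\qquad v=as,\qquad J=\partial_y\Psi,\qquad \beta=\partial_y\big(y\langle f_d\rangle\big),$$
$$H_d=yp_d(n-d)s_d^{\,n-d-1},\quad \alpha_d=p_d(N-d-y)s_d^{\,n-d},\quad H=\sum_{d>m}H_d,\quad \alpha=\sum_{d>m}\alpha_d,$$
$$\Delta=vH-uJ,\qquad \Omega=uv(\beta\alpha-JH),\qquad k_d=u\Big(\frac{\beta\alpha_d}{H_d}-Jh_d\Big)\quad(d\in M).$$
By (A.5),
$$s\beta-yJ=s\langle f_d\rangle-y\,\partial_yZ. \tag{A.6}$$
With $\hat H=\operatorname{diag}(H_d)_{d\in M}$ and $h=(h_d)_{d\in M}$, put $\phi(\lambda)=\lambda(\lambda+aS\hat H)^{-1}h$ and
$$\chi(\lambda)=\lambda^2+\Delta\lambda+\Omega+v\sum_{d\in M}H_d(h_d\lambda+k_d)\phi_d(\lambda).$$
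The eigenvalues of $S\hat H$ are nonnegative, and they are positive if $S$ is nonsingular.

**Lemma 3.**

*(i) A zero of $\chi$ with $\operatorname{Re}\lambda>0$ is an eigenvalue of the Jacobian, and the equilibrium is then unstable.*

*(ii) If $S$ is nonsingular or $M$ is empty, and $\chi$ has no zero with $\operatorname{Re}\lambda\ge0$, then the equilibrium is stable.*

*(iii) If $yJ\le s\beta$, then $\Omega\ge uv(1-y)\tau^2$ and $k_d\ge(1-y)\beta(1-h_d)$.*

*Proof.* Each non-optimal rule contributes a negative transversal eigenvalue. We may therefore work in the face spanned by $C$, $D$ and the optimal rules. Let $Y$, $X$ and $X_d$ be the perturbations of $y$, $a$ and $ah_d$ for $d\in M$. The perturbation of $g_d$ is $-H_dX_d$, and the linearized equations are
$$\begin{aligned}\dot Y&=u\Big(JY-\alpha X-\sum_M\alpha_dX_d\Big),\\ \dot X&=v\Big(\beta Y-HX-\sum_Mh_dH_dX_d\Big),\\ \dot X_M&=h\dot X-aS\hat HX_M .\end{aligned} \tag{A.7}$$
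To obtain $\alpha$ we used $\tau=y\langle f_d\rangle$. For a solution proportional to $e^{\lambda t}$, the last equation gives $X_M=\phi(\lambda)X$. The determinant of the first two equations is then $\chi(\lambda)$.

(i) Such a solution lifts to the full system by perturbing $\pi_\rho$ by
$$-\lambda^{-1}\pi_\rho\sum_M\big(\mathbf 1_{\rho(d)=\text{exclude}}-h_d\big)H_dX_d .$$
The resulting eigenvector involves only strategies present at the equilibrium, which is therefore unstable within the simplex.

(ii) In the affine hull of the face, all points with the same $y$, $a$ and $h$ are rest points. They form an affine space. The Jacobian vanishes along it and induces (A.7) on the quotient, so all its remaining eigenvalues have negative real part.

We now use the principle of linearized stability for manifolds of equilibria [16]. If a smooth vector field vanishes on a $k$-dimensional manifold, and all but $k$ eigenvalues at a point of it have negative real part, then that point is Lyapunov stable and nearby orbits converge exponentially to points of the manifold. Here the limits lie in the simplex and are Nash equilibria.

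(iii) We have $\alpha_d-s_dH_d/y=(1-y)p_ds_d^{\,n-d}$, and $\beta\ge\langle f_d\rangle\ge\tau$ by (A.4). Hence
$$\beta\alpha-JH\ge\beta(\alpha-sH/y)\ge(1-y)\beta\langle f_d\rangle\ge(1-y)\tau^2.$$
Likewise $k_d\ge(1-y)\beta(s_d-sh_d)$, and $s_d-sh_d=1-h_d$. ∎

## Appendix B

### B.1 Heteroclinic collapse

**Theorem 1.** *Assume (1), and either peer costs or pool costs satisfying (2). Then there is an open set of interior initial states, with full defection in its closure, whose orbits collapse.*

*Proof.* We show that the boundary of the $(y,a)$ square attracts while $\pi$ stays near a set $\mathcal K_0$, and then that $\pi$ does stay there. Below, $K$ denotes constants independent of the initial state.

(1) *Attraction.* For peer costs, let $\mathcal K_0$ consist of all $\pi$ with $q_d=0$ and $1-h_d\le\sigma_d$ for every $d$. For pool costs, let it consist of the point mass at $E$.

For $\pi\in\mathcal K_0$ and $a=1$ we have $s_d^{\,N-d}\le\delta s_d$ in the peer case and $s_d=0$ in the pool case. By (A.1), $\Psi\le-\kappa_1$ on the side $a=1$. At its end $y=0$ we have $\Psi\le-\kappa_2$ with $\kappa_2>\kappa_1$. Indeed, we may take $\kappa_2=R-\tau-\delta\sigma_1$ for peer costs and $\kappa_2=R-\tau$ for pool costs.

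Let $V=y^{\nu_1}(1-y)^{\nu_2}a^{\nu_3}(1-a)^{\nu_4}$. At the corners $(y,a)=(0,0),(1,0),(1,1),(0,1)$, its logarithmic derivative is at most, respectively,
$$\nu_1\kappa_0-\nu_3\tau,\qquad \nu_3(\kappa_0+\kappa_1)-\nu_2\kappa_0,\qquad \nu_2\kappa_1-\nu_4(\kappa_0+\kappa_1),\qquad \nu_4\tau-\nu_1\kappa_2 .$$
For $\nu=(\tau,\kappa_0+\kappa_1,\kappa_0,\kappa_1)$ the first three vanish and the last is negative. Increasing $\nu_3$, $\nu_2$ and $\nu_4$ slightly, in this order, makes all four negative.

By (A.2) and continuity, there are $\eta>0$ and a neighborhood $\mathcal K$ of $\mathcal K_0$ with the following properties for $\pi\in\mathcal K$. In the strip of width $\eta$ along any side, the logit of the coordinate along that side moves monotonically with speed at least $\eta$. In the four corner squares, $\dot V/V\le-\eta$.

An orbit that stays in one strip thus spends only a bounded time outside the corner squares. So there is $t_1$ such that a stay of length $t_1$ lowers $\ln V$ by at least $1$. If $V$ is below some $V_0$, the orbit is so close to a side that it does stay in that strip for time $t_1$. By iteration, $V(0)<V_0$ implies
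$$V(t)\le KV(0)e^{-t/t_1}\quad\text{as long as }\pi\in\mathcal K. \tag{B.1}$$

(2) *Peer costs.* Let $\hat\pi(0)$ be the product distribution that, at each $d$, tolerates with probability $\epsilon$, punishes with probability $\epsilon^2$ and otherwise excludes. Take any $\pi(0)$ with $e^{-\epsilon}<\pi_\rho(0)/\hat\pi_\rho(0)<e^\epsilon$ for all $\rho$.

Along the orbit, $\pi_\rho(t)$ is proportional to $\pi_\rho(0)\exp\int_0^tP_\rho$. Define $\hat\pi(t)$ by applying the same weights to $\hat\pi(0)$. Since $P_\rho$ is additive over $d$, it remains a product distribution. Also, $\pi_\rho/\hat\pi_\rho$ stays between $e^{-2\epsilon}$ and $e^{2\epsilon}$.

Under $\hat\pi$, the odds of punishing against tolerating decrease, so $\hat q_d\le\epsilon$. Moreover $\hat h_d$ cannot decrease while $g_d\ge0$. This inequality always holds for $d=n$. For $d<n$ it holds whenever $1-\hat h_d\ge e^{2\epsilon}\sigma_d$, because then $s_d\ge1-h_d\ge\sigma_d$. Therefore $1-\hat h_d\le\max(2\epsilon,e^{2\epsilon}\sigma_d)$ at all times.

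It follows that $q_d=O(\epsilon)$ and $1-h_d\le\sigma_d+O(\epsilon)$ at all times. For small $\epsilon$, compactness shows that $\pi$ never leaves $\mathcal K$.

(3) *Pool costs.* By inequality (2), we can choose $k$ with $\delta/\kappa_1<k<(b-\delta)/\kappa_0$. For $\pi\in\mathcal K_0$, the inequality $bd\,s_d^{\,n-d}-\delta>k\Psi$ holds at both $a=0$ and $a=1$. After shrinking $\mathcal K$, there is $\eta'>0$ such that $g_d\ge kw_d\Psi$ whenever $a\notin[\eta',1-\eta']$.

For the remaining values of $a$ and for $d<n$,
$$|g_d-kw_d\Psi|\le Ky(1-y)\le KV^{1/\max(\nu_1,\nu_2)},$$
which has a bounded time integral by (B.1). The integral $\int w_d\Psi\,dt=\int w_d\,dy/[y(1-y)]$ is also bounded, because the last integrand is a polynomial. Together with $g_n\ge0$, this gives $\int_0^tg_d\ge-K$ for all $d$ while $\pi\in\mathcal K$.

Thus no ratio $\pi_\rho/\pi_E$ grows by more than a factor $e^{nK}$. If $\pi_E(0)$ is close enough to $1$, then $\pi$ never leaves $\mathcal K$.

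(4) *Conclusion.* In both cases $V\to0$ on an open set of initial states in which $y(0)$ can be arbitrarily close to $1$. By Lemma 1, $y$ lies in a compact subinterval of $(0,1)$ at a sequence of times tending to infinity. At these times $a(1-a)\to0$. Around them, the orbit stays in the strip along $a=0$ or $a=1$ for arbitrarily long periods, both forwards and backwards. There $\operatorname{logit}y$ moves monotonically with speed at least $\eta$, so $y$ comes arbitrarily close to both $0$ and $1$. ∎

## Appendix C

### C.1 Persistence under pool exclusion

**Theorem 2.** *Assume pool costs, (1) and (3). There is $z_0>0$ such that every interior orbit satisfies*
$$\liminf_{t\to\infty}z(t)\ge z_0,\qquad \limsup_{t\to\infty}\frac1t\int_0^ty\,dt'\le\frac{\tau+\delta}{R}.$$

*Proof.* By Lemma 1, $h_1\to0$, $h_n\to1$ and $q_d\to0$. At these limiting values, (A.1) gives $\Psi\ge\kappa_0$ when $y=0$. By (A.2) and continuity there is $\eta>0$, independent of the orbit, such that at all late times:

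- $\Psi\ge\eta$ if $y\le\eta$ or $a\le\eta$;
- $\Gamma\ge\eta$ if $y\ge1-\eta$;
- $\Psi\le-\eta$ if $y\ge1-\eta$ and $a\ge1-\eta$.

The first property gives $y\ge\eta$ eventually.

While $a\le\eta$, the same property brings $y$ above $1-\eta$ within a fixed time. After that, $\operatorname{logit}a$ increases at rate at least $\eta$. So every stay in $\{a\le\eta\}$ ends, and during it $\operatorname{logit}a$ falls by a bounded amount. Hence eventually $a\ge a_0$ for a constant $a_0>0$.

While $y\ge1-\eta$, the second property now brings $a$ above $1-\eta$ within a fixed time. After that, $\operatorname{logit}y$ decreases at rate at least $\eta$. Hence eventually $y\le y_0$ for a constant $y_0<1$. Take $z_0=a_0(1-y_0)$.

The bound on the average follows by integrating (A.3), since the logarithm of the frequency of $E$ is bounded above. ∎

### C.2 The graduated equilibrium

**Theorem 3.** *Assume pool costs, (1), (3) and (4). All Nash equilibria have the same $y,a\in(0,1)$, contain no punishers, and satisfy (5).*

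*Proof.* Lemma 2 gives (5). Together with (4), it also gives $yp_nf_n=y^n(1-\delta)<\tau\le y\langle f_d\rangle$. Hence $f_{n-1}>0$, that is, $s>e_{n-1}$. In particular $a<1$ and $y\langle f_d\rangle=\tau$.

Let $T$ be the least $d$ with $e_d<1$. Then
$$1\le T-1\le m\le n-2,\qquad e_{T-1}\le2e_T .$$
We have $yp_de_d=\delta w_d$ and $s_1=1$. Applying the two forms of (A.4) to the two terms of $Z$ gives
$$(1-y)\,\partial_yZ=-\langle(n-d)\zeta_d\rangle,\qquad \zeta_d=\bar e_ds_d-\bar e_{d+1}s_{d+1}-ye_d(s_d-s_{d+1}).$$
Here $\zeta_d=0$ for $d<T-1$. For $T\le d<n$, since $s_d$ is nonincreasing,
$$\zeta_d=(1-y)e_d(s_d-s_{d+1})+(e_d-e_{d+1})s_{d+1}\ge s\delta/n. \tag{C.1}$$
Since $s_T\ge\sigma_T\ge e_T$, we also have
$$\zeta_{T-1}\ge1-e_Ts_T-2e_T(1-s_T)\ge(1-e_T)^2>0 .$$
Thus $Z$, viewed as a function of $(y,s)$ through $s_d=\max(s,\sigma_d)$, satisfies $\partial_yZ<0$. By its definition it is nondecreasing in $s$.

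The equilibrium equations are
$$y\langle f_d\rangle=\tau,\qquad \tau+\tau s\,\frac{1-y}{y}+Z(y,s)=R .$$
For $s>e_{n-1}$, the first left side is strictly increasing in both variables. The second is strictly decreasing in $y$ and strictly increasing in $s$. The two equations therefore have at most one common solution. ∎

The equilibria form a polytope, consisting of all distributions on the optimal rules with marginals (5). It contains the independent and the threshold equilibrium.

### C.3 Stability of the equilibrium

Call the parameters *regular* if $\delta/b$ is not an integer and, at equilibrium, $s\ne\sigma_d$ for all $d$.

If $\delta/b$ is not an integer, regularity fails for only finitely many $\tau$. Indeed, $s=\sigma_d$ fixes all $s_j$ independently of $\tau$. Then $P_D=P_C$ is a polynomial equation in $y$ that fails at $y=0$, and each of its roots determines $\tau=y\langle f_j\rangle$.

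**Theorem 4.** *Under the assumptions of Theorem 3 and for regular parameters, the independent equilibrium is stable.*

*Proof.* By (A.6) and $\partial_yZ<0$ we have $yJ<s\beta$. So Lemma 3(iii) applies, and
$$\Delta+s(1-y)\beta>0. \tag{C.2}$$
From (A.4) and (A.5),
$$\Delta=y\langle(n-d)\Delta_d\rangle,\qquad \Delta_d=\mathbf 1_{d>m}\,as^{n-d}-s(f_{d+1}-f_d)+\zeta_d .$$
For $m<d<n$ the terms cancel, giving $\Delta_d=0$. For $d<m$ we have $\Delta_d=\zeta_d\ge0$. With $j=n-m\ge2$, the remaining term is
$$\Delta_m=\bar e_ms_m-s^j-ye_m(s_m-s).$$

(1) Suppose $m=T-1$, so that $M$ is empty. Then $\bar e_m=s_m=1$ and $e_m\le2e_T<2s^{j-1}\le2s$. Hence $\Delta_m>1-s^2-2as=a^2$. So $\Delta$ and $\Omega$ are positive, and both zeros of $\chi=\lambda^2+\Delta\lambda+\Omega$ have negative real part.

(2) Suppose $m\ge T$. Then $e_m=s_m^j$, so $\Delta_m\ge s(s_m^j-s^{j-1})$. This can be negative, but selection among the rules compensates for it. Since
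$$s_m(s_m+ah_m^2)=s_m\big(1-ah_m(1-h_m)\big)\ge s_m-a(1-h_m)=s,$$
and since $j\ge2$, we get $\Delta_m+ash_m^2s_m^{j-1}\ge0$. Therefore
$$\Delta+vH_mh_m^2\ \ge\ y\sum_{d<m}p_d(n-d)\zeta_d>0. \tag{C.3}$$
This inequality uses neither regularity nor independence.

By regularity, $M=\{T,\dots,m\}$ and $0<h_d<1$ on $M$. By independence, $S=\operatorname{diag}\big(h_d(1-h_d)\big)$. With $\mu_d=aH_dh_d(1-h_d)>0$,
$$\frac{\chi(\lambda)}\lambda=\lambda+\frac\Omega\lambda+\Delta+\sum_{d\in M}\Big[vH_dh_d^2\,\frac\lambda{\lambda+\mu_d}+\frac{sk_d}{1-h_d}\,\frac{\mu_d}{\lambda+\mu_d}\Big].$$
Let $\lambda\neq0$ and $\operatorname{Re}\lambda\ge0$. The real parts of $\lambda/(\lambda+\mu_d)$ and $\mu_d/(\lambda+\mu_d)$ are nonnegative and sum to one. Keeping only the term $d=m$ and using Lemma 3(iii), we obtain
$$\operatorname{Re}\frac{\chi(\lambda)}\lambda\ge\Delta+\min\{vH_mh_m^2,\ s(1-y)\beta\}.$$
This is positive by (C.2) and (C.3). Also $\chi(0)=\Omega>0$.

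In both cases Lemma 3(ii) gives stability. ∎

## Appendix D

### D.1 Large groups

**Theorem 5.** *Fix $r,c,\tau,\delta$ satisfying (1). For all sufficiently large $N$:*

*(i) With peer costs, every equilibrium is unstable, and the initial states whose orbits converge form a null set.*

*(ii) With pool costs and regular parameters, every Nash equilibrium with nonsingular $S$ is stable. This includes the threshold equilibrium and the relative interior of the polytope of equilibria.*

*With pool costs, the limits (6) hold as $N\to\infty$.*

*Proof.* In our units, $R$, $\tau$ and $\delta$ have limits in $(0,1)$, and $R\to(r-1)/r$. Below, $K$ and $\eta$ denote positive constants that are independent of $N$ and of the equilibrium and may change from line to line.

(1) *Location of the Nash equilibria.* By Lemma 2,
$$\tau\le y\langle s^{n-d}\rangle=y(1-z)^{n-1}.$$
Thus $\tau\le y\le(\tau+\delta)/R$ and $a\le K/N$. From (A.1) we get $0=\Psi\ge s^n-R$, so $a\ge(1-R)/n$.

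Suppose $m\ge1$. Since $s^{n-m}\le e_m$, we have $f_d\le a(d-m)+e_m-e_d$ for $d>m$. For peer costs, $e_m-e_d=0$. For pool costs, $e_m-e_d=e_d(d-m)/m$ with $e_d<1$ and $m\ge\lfloor n\delta\rfloor$. In both cases
$$\tau\le\langle f_d\rangle\le\frac Kn\langle(d-m)_+\rangle\le K(y-m/n)_++O(n^{-1/2}).$$
Hence $m\le(y-\eta)n$, which also holds if $m=0$. By Hoeffding's inequality,
$$\epsilon:=\sum_{d\le m}p_d\le e^{-\eta N}.$$

The equation $P_D=P_C$ reads $\langle s_d^{\,n-d}(y+(1-y)s_d)\rangle=R$. It gives $(1-z)^n=R+O(\epsilon)$, and so $Nz\to\ln\frac r{r-1}$. For pool costs,
$$\tau=y\langle f_d\rangle=y(1-z)^{n-1}-\delta(1-w_0)+O(N\epsilon),$$
so $y\to y_\infty$. Substituting both limits into (5) proves (6).

(2) *The sign of the damping.* Put $\Delta^*=\Delta+v\sum_MH_dh_d^2$.

For pool costs, $e_{T+1}\to1$, whereas $s^{n-T-1}\le e^{-a(n-T-1)}$ stays bounded away from $1$. So $m\ge T+1$. The weights $p_d$ increase for $d\le m$, and $p_m/p_{m-1}\le KN$. Thus $p_{m-1}\ge\epsilon N^{-K}$, and (C.1) and (C.3) give
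$$\Delta^*\ge\epsilon N^{-K}>0 .$$

For peer costs,
$$Z=\delta(s+ya)+\delta(1-y)\sum_{d\le m}p_d(s_d-s),$$
so $\partial_yZ=\delta a+O(N^K\epsilon)$. Also $f_{d+1}-f_d=as^{n-d-1}$ for $d>m$, so (A.4) gives $vH-us\,\partial_y\langle f_d\rangle=O(N\epsilon)$. Hence
$$\Delta^*=-u\delta a+O(N^K\epsilon)\le-\eta/N .$$

In both cases (A.6) gives $yJ<s\beta$. By Lemma 3(iii),
$$\Omega^*:=\Omega+v\sum_MH_dk_dh_d\ge\eta/N .$$

(3) *Counting zeros.* Let $\chi_0=\lambda^2+\Delta^*\lambda+\Omega^*$, so that
$$\chi-\chi_0=v\sum_MH_d(h_d\lambda+k_d)(\phi_d-h_d).$$
The matrix $Q=a\hat H^{1/2}S\hat H^{1/2}$ is positive semidefinite, with $\|Q\|\le\sum_MH_d\le n\epsilon$. It satisfies
$$\hat H^{1/2}(\phi-h)=-Q(\lambda+Q)^{-1}\hat H^{1/2}h .$$
So $\chi$ extends analytically to $\operatorname{Re}\lambda\ge0$. We have $\beta,|J|\le N^K$ by (A.4), and $\alpha_d/H_d\le2/y$, so $k_d\le N^K$. The Cauchy–Schwarz inequality now gives
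$$|\chi-\chi_0|\le N^K\epsilon\,(1+|\lambda|)\min\{1,\epsilon/|\lambda|\}\qquad(\operatorname{Re}\lambda\ge0).$$

Let $\lambda=i\omega$. If $\omega^2\le\Omega^*/2$, then $|\chi_0|\ge\Omega^*/2$, which exceeds this bound. Otherwise $|\omega|\ge N^{-K}$, so $|\chi_0|\ge|\Delta^*|N^{-K}$, while the bound is at most $N^K\epsilon^2$.

By step (2), $|\chi-\chi_0|<|\chi_0|$ on the whole imaginary axis. The same holds on large semicircles, where $\chi-\chi_0$ is bounded. By Rouché's theorem, $\chi$ has no zero with $\operatorname{Re}\lambda\ge0$ for pool costs, and two zeros with $\operatorname{Re}\lambda>0$ for peer costs.

(4) *Conclusion.* For pool costs, apply Lemma 3(ii). Equilibria in the relative interior of the polytope use every optimal rule, because the independent equilibrium does. The threshold equilibrium uses the $|M|+1$ thresholds $T,\dots,m+1$, whose indicator vectors on $M$ are affinely independent. In both cases $S$ is nonsingular.

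For peer costs, Lemma 3(i) gives an unstable eigenvalue at every Nash equilibrium. Rest points that are not Nash equilibria are unstable and are not limits of interior orbits [13].

By the center-stable manifold theorem [17], a rest point with an unstable eigenvalue has a neighborhood in which all orbits that stay forever lie in a $C^1$ manifold of positive codimension. Finitely many such neighborhoods cover the compact set of Nash equilibria. Every convergent interior orbit therefore starts in a preimage of one of these manifolds under an integer-time map of the flow. These preimages form a null set. ∎
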